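# Frequency-based stability certificates for switched systems: keeping a prescribed subsystem in use is undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** A theorem of Kundu guarantees input/output-to-state stability (IOSS) of a switched nonlinear system under every admissible signal that respects given activation frequencies on all intervals of time, provided that the frequencies satisfy a linear inequality. We ask whether the frequencies can be chosen so that one of these signals activates a prescribed subsystem infinitely often. We prove that this is undecidable, already for scalar linear subsystems with rational rates, a common quadratic Lyapunov-like function and a fixed number of stable subsystems. The unstable subsystems and the admissible switches are part of the input. Undecidability persists when the lower frequency bounds are relaxed by any fixed additive constant. For rational weights, the question is decidable in polynomial time if no subsystem is prescribed, or if that constant is at least the number of subsystems.

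**Keywords.** Switched systems, restricted switching, multiple Lyapunov-like functions, undecidability.

## 1. Introduction

Many stability theorems for switched systems describe a class of switching signals by a few parameters, and give an inequality on the parameters under which the whole class is stabilizing. To use such a theorem one must find parameters for which the class also contains a signal that does its job. In this paper we study one of the simplest such jobs: certain subsystems, possibly unstable, must be activated again and again.

Stability under average dwell time switching goes back to [9], and was extended to IOSS with unstable subsystems in [16]. When the switches are restricted to a directed graph, stabilizing periodic signals can be built from contractive cycles [12, 15]. In [13] Kundu described a class of stabilizing signals by frequencies. On every interval, each stable subsystem must receive at least a given fraction of the switches, rounded down. Each unstable subsystem may receive at most a given fraction, up to an additive constant. Related conditions appear in [14]. It is proposed in [13] that the fractions be found by solving a feasibility problem, which is linear.

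That feasibility problem does not test whether the resulting class contains any useful signal. In the numerical example of [13], for instance, the class contains no signal that activates an unstable subsystem after its first switch (Section 4). We therefore ask: *can the frequencies be chosen so that the stability inequality holds and the class contains a signal that keeps prescribed subsystems in use?*

Our main result is that no algorithm answers this question. It is equivalent to the halting problem, even for scalar linear subsystems of which only a fixed number are stable, and with a single prescribed subsystem. The obvious repair, adding a chatter bound to the lower frequency bounds, fails for every fixed value of that bound. We also show that the question reduces to a cycle test when nothing is prescribed, or when the chatter bound is at least the number of subsystems.

Earlier undecidability results for switched linear systems rely on the dynamics. They concern boundedness of matrix products [2] and, recently, uniform stability in continuous time in dimension at least 94 [18]. Our dynamics are one-dimensional, and the whole difficulty comes from the class of signals.

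The closest work on such classes is in scheduling. The lower bounds of [13] have the same form as the constraints of pinwheel scheduling with real periods [7, 10]. For *given* deadlines, feasibility is PSPACE-complete, both with travel times [8] and without them [6]. For given payoffs depending on revisit times, optimal schedules on a graph are PSPACE-hard to find but have at most exponential period [11]. These problems are all decidable. We show that decidability is lost when the rates are unknowns tied by one linear inequality. Unknown timing constants are a known source of undecidability for timed automata [1]. Those automata can test clocks for equality and have control states, whereas here the bounds on waiting times are one-sided and each subsystem is a single vertex. The arithmetic in our reduction is adapted from J. Robinson [17].

**Notation.** $\lfloor\cdot\rfloor$ and $\lceil\cdot\rceil$ denote rounding down and up, $\|\cdot\|$ is the Euclidean norm, and $\|\cdot\|_I$ is the essential supremum norm on an interval $I$. The length of a walk is its number of edges. For a word or closed walk $W$, we write $W^r$ for its $r$-fold repetition and $W^\infty$ for its infinite repetition.

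## 2. Problem statement and preliminaries

We work in the setting of [13]. A finite index set $\mathcal P=\mathcal P_S\sqcup\mathcal P_U$ labels the stable and unstable subsystems of
$$\dot x(t)=f_{\sigma(t)}(x(t),v(t)),\qquad y(t)=h_{\sigma(t)}(x(t)).\tag{1}$$
Here $f_p$ is locally Lipschitz, $h_p$ is continuous, both vanish at the origin, and $v$ is measurable and essentially bounded. System (1) is *IOSS* under $\sigma$ if its solutions satisfy
$$\alpha(\|x(t)\|)\le\beta(\|x(0)\|,t)+\chi_1(\|v\|_{[0,t]})+\chi_2(\|y\|_{[0,t]})$$
for some $\alpha,\chi_1,\chi_2\in\mathcal K_\infty$ and $\beta\in\mathcal{KL}$.

We are given a set $E(\mathcal P)$ of allowed switches $(p,q)$, $p\ne q$, and dwell times $0<\delta_p\le\Delta_p$. A signal $\sigma$ is *admissible* if it uses only allowed switches and each stay in $p$ lasts between $\delta_p$ and $\Delta_p$. Put $\delta_{\min}=\min_p\delta_p$ and $\Delta_{\max}=\max_p\Delta_p$.

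**Assumption 1.** There are $C^1$ functions $V_p$, functions $\underline\alpha,\overline\alpha,\gamma_1,\gamma_2\in\mathcal K_\infty$, and constants $\lambda_p>0$ for $p\in\mathcal P_S$, $\lambda_p<0$ for $p\in\mathcal P_U$ and $\mu_{pq}>0$ for $(p,q)\in E(\mathcal P)$, such that for all $\xi,\eta$,
$$\underline\alpha(\|\xi\|)\le V_p(\xi)\le\overline\alpha(\|\xi\|),\qquad V_q(\xi)\le\mu_{pq}V_p(\xi),$$
$$\nabla V_p(\xi)\cdot f_p(\xi,\eta)\le-\lambda_pV_p(\xi)+\gamma_1(\|\eta\|)+\gamma_2(\|h_p(\xi)\|).$$

Assumption 1 is in force throughout. Let $E_-$ and $E_+$ be the sets of switches with $\mu_{pq}<1$ and $\mu_{pq}>1$. The *favourable items* form the set $I_-=\mathcal P_S\cup E_-$, and the *unfavourable items* form $I_+=\mathcal P_U\cup E_+$. Their *weights* are
$$w_p=\frac{|\lambda_p|\delta_p}{\Delta_{\max}},\quad w_{pq}=\frac{|\ln\mu_{pq}|}{\Delta_{\max}}\ \text{ on } I_-,\qquad w_p=\frac{|\lambda_p|\Delta_p}{\delta_{\min}},\quad w_{pq}=\frac{\ln\mu_{pq}}{\delta_{\min}}\ \text{ on } I_+.$$
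A switch from $p$ to $q$ is an *occurrence* of $q$ and of $(p,q)$. Let $\mathrm N(s,t)$ count the switches on $]s,t]$, and let $\mathrm N_a(s,t)$ count the occurrences of an item $a$ there.

**Definition 1.** A *frequency vector* $\rho$ assigns a number $\rho_a\in[0,1[$ to each item. Its sums over $\mathcal P_S$, over $E_-$ and over $E_+$ must each be at most $1$, and its sum over $\mathcal P_U$ must be less than $1$. Its *margin* is
$$M(\rho)=\sum_{a\in I_-}w_a\rho_a-\sum_{a\in I_+}w_a\rho_a .$$

**Definition 2.** Fix an integer $b\ge0$, the *chatter bound*. An admissible signal is *certified by* $\rho$ if $M(\rho)>0$ and there is a positive integer $\tilde\rho$ such that, on every interval $]s,t]\subseteq[0,+\infty[$,
$$\mathrm N_a(s,t)\ge\lfloor\rho_a\mathrm N(s,t)\rfloor-b,\qquad a\in I_-,\tag{2}$$
$$\mathrm N_a(s,t)\le\lfloor\rho_a\mathrm N(s,t)\rfloor+\tilde\rho,\qquad a\in I_+.\tag{3}$$
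A signal is *certified* if it is certified by some frequency vector.

**Remark 1.** The inequality $M(\rho)>0$ is that of [13, Assumption 3], and for $b=0$ conditions (2)–(3) are those of [13, Definition 3]. As there, $\tilde\rho$ is unrestricted. That definition has three further conditions. One bounds $\mathrm N(s,t)$ by the dwell times and is treated in [13] as a consequence of admissibility; its upper bound has to be rounded up for this to be true. The other two are counting identities. They hold automatically once switches with $\mu_{pq}=1$ are counted, as they are in the numerical example of [13]. Remark 4 shows that our undecidability result does not depend on this last convention.

The next fact is [13, Theorem 1] when $b=0$, and the same estimate gives it for all $b$.

**Proposition 1.** *System (1) is IOSS under every certified signal.*

**Problem 1.** Given $E(\mathcal P)$, the items and their weights (assumed rational), a chatter bound $b$ and a set $Q\subseteq\mathcal P$, decide whether some certified signal activates every element of $Q$ infinitely often.

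Let $M^*$ be the supremum of $M(\rho)$ over all $\rho$ that certify such a signal, with $M^*=0$ if there is none. Problem 1 asks whether $M^*>0$.

## 3. Main results

For rationals $0<\delta\le\Delta$, a *scalar family* is a family
$$\dot x=-\tfrac12\lambda_px,\qquad y=0,\qquad x\in\mathbb R,\quad\lambda_p\in\mathbb Q\setminus\{0\},$$
together with a set $E(\mathcal P)$, where $V_p(x)=x^2$, $\mu_{pq}=1$, $\delta_p=\delta$ and $\Delta_p=\Delta$ throughout. For these data $\dot V_p=-\lambda_pV_p$ exactly.

**Theorem 1.** *There is an integer $k$ with the following property. Fix any $b\ge0$ and any rationals $0<\delta\le\Delta$. From a Turing machine one can compute a scalar family with $k+3$ stable subsystems, and an unstable subsystem $q$ of it, such that:*

*(a) if the machine halts on the empty input, some periodic certified signal uses every allowed switch and every subsystem;*

*(b) otherwise, no certified signal activates $q$ infinitely often.*

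*Consequently, for each fixed $b$, Problem 1 for scalar families with $k+3$ stable subsystems is many-one equivalent to the halting problem. This holds both for $|Q|=1$ and for $Q=\mathcal P$.*

Call a simple cycle of the graph $(\mathcal P,E(\mathcal P))$ *contractive* if the favourable items on it have greater total weight than the unfavourable ones. This is the notion of [12, 15], with the present weights.

**Theorem 2.** *Consider any instance of Problem 1.*

*(i) Suppose that $Q=\emptyset$ or $b\ge|\mathcal P|$. Then the answer is positive if and only if some strongly connected component of $(\mathcal P,E(\mathcal P))$ contains both $Q$ and a contractive cycle. This can be tested in polynomial time.*

*(ii) For every $Q$ and $b$, the number $M^*$ can be computed to any prescribed additive accuracy.*

We outline why one prescribed subsystem makes such a difference. Visits to $q$ can be made rare enough to cost almost nothing on average. But (2) holds on *every* interval, so even rare visits put a ceiling on the frequencies that stable subsystems can be promised. We choose the weights so that two stable subsystems must operate just below this ceiling. Their waiting times then store the state of a finite automaton. The remaining margin is so small that $k$ other stable subsystems must, on some stretch, be activated exactly periodically. Their periods are the unknowns of a Diophantine system, which the automaton checks. The proofs are in Section 6.

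**Remark 2.** Theorem 1 concerns the applicability of the stability condition. It does not say that stabilizability of scalar families is undecidable. The number of unstable subsystems in the construction is unbounded. The integer $k$ comes from a Diophantine description of the halting problem, and we have not tried to make it small.

**Remark 3.** By Theorem 2(ii), the obstruction lies at the threshold $M^*=0$. Together, the two theorems show that no algorithm computes, from an instance, a positive rational that bounds $M^*$ from below whenever $M^*>0$.

## 4. Numerical example

We take the constants of [13, Section 4] as given. There $\mathcal P_S=\{1,2\}$, $\mathcal P_U=\{3,4\}$, $E_-=\emptyset$, $E_+=\{(4,1)\}$, $b=0$, and
$$E(\mathcal P)=\{(1,2),(1,4),(2,1),(2,3),(3,4),(4,1)\}.$$
The weights are $w_1=w_2=7/8$, $w_3\approx4.333$, $w_4\approx3.250$ and $w_{41}\approx0.223$.

The frequencies chosen in [13] include $\rho_1=\rho_2=0.45$. By (2), any three consecutive switches must then activate subsystem 2. Subsystem 4 is entered from 1 or 3 and is left for 1, so it cannot be activated after the first switch. Subsystem 3 is always followed by 4, so no switch activates it. The class is stabilizing, but its signals eventually just alternate between 1 and 2.

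Other frequencies do better. Repeat the closed walk of length 14 that visits $1,2$ six times and then $3,4$. Lemma 1 below gives (2) with $\rho_1=\rho_2=0.33$. Condition (3) holds with $\rho_3=\rho_4=\rho_{41}=1/14$ and $\tilde\rho=1$. The margin is about $0.5775-0.5576>0$. So this signal is certified and uses all four subsystems.

The example also shows the ceiling described above. Each passage through $2,3,4,1$ forces $\rho_1,\rho_2<1/3$. Making such passages rare gives $M^*=7/12$ for $Q=\mathcal P$, whereas $M^*=7/8$ for $Q=\emptyset$.

## 5. Concluding remarks

For the stability condition of [13], the existence of some certified signal is a cycle test, while the existence of one that keeps a given subsystem in use is undecidable. A chatter bound equal to the number of subsystems restores the cycle test and keeps the IOSS guarantee. No fixed chatter bound does so. We leave open the least number of stable subsystems that gives undecidability, and the variant in which $\tilde\rho$ is also prescribed.

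## 6. Proofs

### 6.1. Proof of Proposition 1

Let $\Phi(s,t)$ be $-\int_s^t\lambda_{\sigma(\tau)}\,d\tau$ plus the sum of $\ln\mu_{pq}$ over the switches on $]s,t]$. The time spent in $p$ on this interval lies between $\delta_p(\mathrm N_p(s,t)-1)$ and $\Delta_p(\mathrm N_p(s,t)+1)$. Also $\mathrm N(s,t)\ge(t-s)/\Delta_{\max}-1$. Hence (2), (3) and $\delta_{\min}\le\Delta_{\max}$ give constants $c,c'$ with
$$\Phi(s,t)\le c-\Delta_{\max}M(\rho)\,\mathrm N(s,t)\le c'-M(\rho)(t-s).$$
By Assumption 1 and the comparison lemma,
$$V_{\sigma(t)}(x(t))\le e^{\Phi(0,t)}V_{\sigma(0)}(x(0))+\bigl(\gamma_1(\|v\|_{[0,t]})+\gamma_2(\|y\|_{[0,t]})\bigr)\int_0^te^{\Phi(s,t)}ds.$$
The integral is at most $e^{c'}/M(\rho)$, and IOSS follows. ∎

### 6.2. Periodic walks and the proof of Theorem 2

Conditions (2)–(3) depend only on the sequence of switches, so we argue with walks. For a closed walk $W$, write $L$ for its length, $N_a$ for the number of occurrences of $a$, and
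$$\operatorname{cost}(W)=\sum_{a\in I_+}w_aN_a .$$
If $W^\infty$ obeys (2), then applying (2) to many periods gives
$$\rho_aL\le N_a,\qquad a\in I_-.\tag{4}$$
A *gap* of $a$ is the part of $W^\infty$ from one occurrence of $a$ to the next.

**Lemma 1.** *Let $a$ occur in $W$. Then $W^\infty$ obeys (2) for $a$ if and only if*
$$\rho_a(h-1)<j+b\tag{5}$$
*whenever $h$ is the total length of $j\ge1$ consecutive gaps of $a$.*

*Proof.* For a window of $n$ switches with $j-1$ occurrences, (2) says $\rho_an<j+b$. The maximal such windows lie strictly between the ends of $j$ consecutive gaps, and have $n=h-1$. ∎

A *witness* is a closed walk $W$ through all elements of $Q$, with rationals $\rho_a\ge0$ for $a\in I_-$, such that $W^\infty$ obeys (2) and the *value*
$$\sum_{a\in I_-}w_a\rho_a-\operatorname{cost}(W)/L$$
is positive.

**Lemma 2.** *For every witness, $W^\infty$ is certified with margin equal to the value. Conversely, if $\rho$ certifies a signal that activates each element of $Q$ infinitely often, then for every $\varepsilon>0$ there is a witness of value at least $M(\rho)-\varepsilon$.*

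*Proof.* Given a witness, put $\rho_a=N_a/L$ for $a\in I_+$ and $\tilde\rho=L$. Then (3) holds and $M(\rho)$ equals the value. No item occurs twice in a row, so by (4) each $\rho_a$ is at most $1/2$. Also by (4), each of the four sums in Definition 1 is at most $1$.

The sum over $\mathcal P_U$ is less than $1$ because $W$ visits a stable subsystem. Indeed, Assumption 1 gives $\prod\mu_{pq}\ge1$ along any closed walk. So the switches contribute at most $0$ to the value, and without a stable subsystem the value could not be positive.

For the converse, round each $\rho_a$, $a\in I_-$, down to a multiple of $1/n$. This preserves (2) and lowers the margin by at most $\sum_{I_-}w_a/n$. Define *debts* by $d_a(0)=0$ and
$$d_a(j)=\max\{0,\ d_a(j-1)+\rho_a-\mathbf 1[a\text{ occurs at switch }j]\}.$$
These are the usual counters of energy problems with weak upper bounds [3, 5]. The debt $d_a(j)$ is the maximum of $\rho_a\mathrm N-\mathrm N_a$ over the possibly empty windows ending at switch $j$. So (2) says that all debts stay below $b+1$.

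Let $\Gamma(\rho)$ be the finite graph whose vertices consist of a subsystem and a vector of debts in $\frac1n\mathbb Z\cap[0,b+1[$, with edges given by the allowed switches and the update above. The update is monotone in the debts. Hence every closed walk in $\Gamma(\rho)$ projects to a walk $W$ for which $W^\infty$ obeys (2).

Our signal visits some vertex of $\Gamma(\rho)$ infinitely often. Take the closed walk between its first visit and a late one. It passes through all of $Q$, and by (3) its mean cost is at most $\sum_{I_+}w_a\rho_a+O(1/L)$. Taking $n$ and $L$ large gives the required witness. ∎

*Proof of Theorem 2.* (i) A witness lies in one strongly connected component. By (4) it satisfies $\sum_{I_-}w_aN_a>\sum_{I_+}w_aN_a$. So one of the simple cycles into which it decomposes is contractive.

Conversely, take a contractive cycle of length $\ell\ge2$, and put $\rho_a=0$ for the favourable items not on it. If $Q=\emptyset$, the cycle is a witness with $\rho_a=1/\ell$ for the favourable items on it.

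Now let $Q\ne\emptyset$ and $b\ge|\mathcal P|$. For each element of $Q$ in turn, traverse the cycle $r$ times and then make a closed excursion through that element, of length at most $2|\mathcal P|$. Put $\rho_a=r/(r\ell+2|\mathcal P|)$ for the favourable items on the cycle. A window with $n'$ switches from the cycle and $n''$ from excursions has $n''\le2|\mathcal P|(1+n'/(r\ell))$. Therefore
$$\rho_a(n'+n'')\le n'/\ell+2|\mathcal P|\rho_a\le n'/\ell+b.$$
The window contains at least $\lfloor n'/\ell\rfloor$ occurrences of $a$, so (2) holds. For large $r$ the value is positive. The criterion is tested by computing the components and running the Bellman–Ford algorithm.

(ii) Fix $n$ and let $(\rho_a)_{a\in I_-}$ range over $\{0,\frac1n,\dots,1\}^{I_-}$. Consider each strongly connected component of $\Gamma(\rho)$ that contains a cycle and whose projection contains $Q$. For it, compute $\sum_{I_-}w_a\rho_a$ minus the least mean cost of a cycle. Let $M_n$ be the maximum of these numbers and $0$.

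Traversing a cheapest cycle many times between visits to $Q$ shows that $M_n\le M^*$. The proof of Lemma 2 gives $M^*\le M_n+\sum_{I_-}w_a/n$. ∎

In particular, an instance is positive exactly when some $M_n$ is positive. So the positive instances are recursively enumerable, and the last assertion of Theorem 1 follows from (a) and (b).

### 6.3. Proof of Theorem 1

#### Step 1: a Diophantine system

A *system* is a finite set of equations in positive integers $n_1,\dots,n_k$, each of one of the forms
$$n_i=\text{constant},\qquad n_j=n_i+1,\qquad n_l=\operatorname{lcm}(n_i,n_j).$$

**Lemma 3.** *There is a fixed $k$ such that, from a Turing machine, one can compute a system in $k$ unknowns that is solvable if and only if the machine halts on the empty input.*

*Proof.* The Davis–Putnam–Robinson–Matiyasevich theorem [4] states that every recursively enumerable set of positive integers has the form $\{c:\exists y\in\mathbb Z_{>0}^r,\ F(c,y)=0\}$ for an integer polynomial $F$. Apply it to the halting set, so that only the constant $c$ depends on the machine. It remains to express addition and multiplication by systems with auxiliary unknowns. We adapt [17].

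We have $x\mid y$ iff $\operatorname{lcm}(x,y)=y$. The numbers $x,y$ are coprime iff some $u$ has $x\mid u$ and $y\mid u+1$. A product of coprime numbers is their least common multiple.

Put $h=\operatorname{lcm}(x,y,z)$ and $r=h(h+1)+1$. We claim that $z=xy$ iff there are $a,a'$ such that $a,a',h$ are pairwise coprime and
$$ax+1,\qquad a'y+1,\qquad aa'z-1$$
are positive multiples of $r$. All products here have coprime factors, so the conditions can be written as a system.

The conditions give $aa'xy\equiv1\equiv aa'z\pmod r$. Hence $xy\equiv z$, and both numbers are less than $r$. Conversely, let $z=xy$. Since $r$ is coprime to $h$, the Chinese remainder theorem gives $a\ge2$ with $ax\equiv-1\pmod r$ and $a\equiv1\pmod h$. It then gives $a'$ with $a'y\equiv-1\pmod r$ and $a'\equiv1\pmod{ah}$. These satisfy the conditions.

Finally, $x+y=z$ iff $(xz+1)(yz+1)=z^2(xy+1)+1$. ∎

#### Step 2: an automaton

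Fix such a system, and put
$$\kappa=b+1,\qquad m=(k+1)\kappa+1 .$$
For $J\subseteq\{1,\dots,k\}$ let $[J]$ be the word $u_1^\kappa\cdots u_k^\kappa$, where $u_i$ is the letter $i$ if $i\in J$ and the blank letter $*$ otherwise. Consider words
$$[J_0]\,{*}^{\kappa+1}\,[J_1]\,{*}^{\kappa+1}\cdots{*}^{\kappa+1}\,[J_{T-1}],\qquad J_0=\{1,\dots,k\}.$$
Consecutive factors $[J_t]$ start $m$ letters apart. Let $\nu(i)$ be the least $t\ge1$ with $i\in J_t$, and let $\nu(i,j)$ be the least $t\ge1$ with $i,j\in J_t$.

Let $\mathcal L$ consist of the words for which all $\nu(i)$ exist and satisfy the equations, where $n_l=\operatorname{lcm}(n_i,n_j)$ is read as "$\nu(i,j)$ exists and equals $\nu(l)$". Each condition can be checked with finite memory, so we can compute a deterministic finite automaton for $\mathcal L$. The language has two properties.

- **(L1)** If $(n_i)$ is a solution, then $\mathcal L$ contains the word with $T=2\prod n_i$ and $J_t=\{i:n_i\mid t\}$.
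- **(L2)** If there is no solution, then every word of $\mathcal L$ has an $i$ for which the set $\{t:i\in J_t\}$ is not equally spaced.

Property (L1) is immediate. For (L2), suppose all these sets are equally spaced. Then the $i$th set is an initial segment of the nonnegative multiples of $\nu(i)$. So $\nu(i,j)$, when it exists, equals $\operatorname{lcm}(\nu(i),\nu(j))$, and $(\nu(i))$ is a solution.

We turn the automaton into a directed graph $H$ with labelled vertices, called *states*. Take the triples (automaton state, last letter read, number of letters read modulo $\kappa+1$), with the natural transitions, and label each by its letter. Add a path $z_0\to\dots\to z_\kappa$ of new states labelled $0$. Join $z_\kappa$ to the triples reached after the first letter of a word, and join the accepting triples to $z_0$. Then:

- **(H1)** For $j<\kappa$, the only transition from $z_j$ leads to $z_{j+1}$.
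- **(H2)** A walk from $z_\kappa$ to the next state labelled $0$ ends at $z_0$. The interior labels of these walks spell exactly the words of $\mathcal L$.
- **(H3)** $H$ has no cycle of length at most $\kappa$.

#### Step 3: the family

Give the states distinct codes $c(s)$ that are powers of $2\kappa+1$, and let $\bar c$ be the largest code. Put
$$Y=10\kappa\bar c,\qquad X=4\kappa^2Y,\qquad G=2X+\kappa Y,\qquad K=G+\kappa Y.$$
The stable subsystems are two *hubs* $A,B$ and the *clocks* $P_0,\dots,P_k$. The graph of allowed switches is the union of the following paths.

| Path | Direction | Length |
|---|---|---|
| entry $s$, for each state | $A\to B$ | $X+\kappa c(s)$ |
| return $s$, for each state | $B\to A$ | $X-\kappa c(s)$ |
| loop $(s,s')$, for each transition | $B\to B$ | $Y+c(s')-c(s)$ |
| standard loop | $A\to A$ | $Y$ |
| two quick loops | $A\to A$ and $B\to B$ | $2$ |
| detour | $A\to B$ | $G-(X-\kappa\bar c)-2b$ |

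If $s$ has label $i\ne *$, the vertex after $A$ on entry $s$ is $P_i$. Every other interior vertex is an unstable subsystem that lies on only one path. Let $q$ be an interior vertex of the detour. Every closed walk decomposes uniquely into these paths. Entries and the detour are called *passages*.

For a closed walk $W$, let

- $\Pi$ be the number of passages;
- $L_\circ$ be the total length of the loops of all kinds;
- $R$ be the number of detours and quick loops;
- $Z$ be the number of entries $z_\kappa$.

Write $N_i,\rho_i$ for $N_{P_i},\rho_{P_i}$, and define the *defect*
$$D=2G\Pi-2L+L_\circ+2R .$$
Put $C=2(\kappa+1)$ and $\omega=(2C+1)G(G-1)$. The stable weights are
$$w_A=w_B=\omega,\qquad w_{P_0}=1,\qquad w_{P_i}=C\quad(1\le i\le k).$$
We choose the unstable weights so that every closed walk has
$$\operatorname{cost}(W)=\frac{2\kappa\omega}{G-1}L+CD+C\sum_{i=1}^kN_i+\kappa Z.\tag{6}$$
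To see that this is possible, note that the right side is a sum of fixed contributions of the paths traversed. Each path contributes to $D$ at least $-2$ times its length, and $2\kappa\omega/(G-1)>2C+1$. So the contribution of each path to (6) exceeds its length. We divide it equally among the unstable vertices of the path.

Setting $\lambda_p=w_p\Delta/\delta$ on $\mathcal P_S$ and $\lambda_p=-w_p\delta/\Delta$ on $\mathcal P_U$ gives a scalar family with these weights. By (6), the value of $(W,\rho)$ is positive exactly when
$$\omega L\Bigl(\frac{2\kappa}{G-1}-\rho_A-\rho_B\Bigr)+CD+C\sum_{i=1}^k(N_i-\rho_iL)<\rho_0L-\kappa Z.\tag{7}$$

In a closed walk with a passage, each gap of a hub is either a loop or contains exactly one passage and one return. We call gaps of the second kind *long*.

#### Step 4: a solution gives a certified signal

Let $(n_i)$ be a solution and let $u$ be the word in (L1). Then $u0^{\kappa+1}$ labels a closed walk of length $mT$ in $H$. Replace each of its transitions $(s,s')$ by the block

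> entry $s$, then $\kappa$ loops $(s,s')$, then return $s'$, then $\kappa$ standard loops.

Each block has length $K$. The resulting closed walk $W_0$ has length $L_0=mTK$, and all its long gaps have length $G$. It has $D=0$, $Z=1$ and $N_i=\kappa T/n_i$ for $1\le i\le k$.

Next we build a closed walk $W_1$ that covers the remaining paths. A *plain block* consists of an entry, $\kappa$ quick loops, the shortest return, and $\kappa$ quick loops. Fix one plain block for each label $0,\dots,k$. For label $1$ use the first entry of $W_0$. The *special blocks* are:

1. for each state $s$: entry $s$, $\kappa$ quick loops, return $s$, $\kappa$ quick loops;
2. for each transition $(s,s')$: entry $s$, $\kappa$ loops $(s,s')$, return $s'$, $\kappa$ quick loops;
3. the detour, $b$ quick loops, the shortest return, $\kappa$ quick loops.

For each special block form a row of $m$ blocks: plain blocks with labels $1^\kappa\cdots k^\kappa$, the special block, and $\kappa$ plain blocks with label $0$. Concatenate the rows, and delete one quick loop immediately before the detour. This is $W_1$.

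The walk $W=W_0^rW_1$ uses every allowed switch and every subsystem. We verify (2) for
$$\rho_i=\frac{\kappa}{mn_iK}\ \ (1\le i\le k),\qquad\rho_0=\frac{\kappa}{L_0-K},\qquad\rho_A=\rho_B=\theta,$$
where $\theta$ is any rational with $0<\theta<\kappa/(G-1)$.

*Clocks.* Ignore the occurrences in special blocks, which only makes (2) harder to satisfy. Any $\kappa$ consecutive gaps of $P_i$ then span at most $mn_i$ blocks if $i\ge1$, and at most $mT-1$ blocks if $i=0$. Every block has length at most $K$. So $j$ consecutive gaps of total length $h$ satisfy $\rho_ih\le\kappa\lceil j/\kappa\rceil\le j+b$, which gives (5).

*Hubs.* From the table, every long gap has length at most $G$. Consecutive long gaps of a hub are separated by $\kappa$ loops, with one exception per hub and period. At $A$ just before the detour, and at $B$ just after it, there are only $b$ quick loops. The long $A$-gap before the first exception and the long $B$-gap after the second have length at most $2X+2\kappa\le G-2\kappa$.

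Call $\theta g-1$ the *excess* of a gap of length $g$. Condition (5) says that consecutive gaps have total excess less than $b+\theta$. Loops have length at most $2Y$, and $\theta(2\kappa Y+1)\le1$. Hence:

- every loop has negative excess, and $\kappa$ loops have total excess at most $-(b+\theta)$;
- every long gap has excess less than $b+\theta$;
- $b$ quick loops have total excess at most $-(b+\theta)+2\kappa\theta$, while a gap of length at most $G-2\kappa$ has excess less than $b+\theta-2\kappa\theta$.

We need only consider runs of gaps that begin and end with long gaps. Such a run has one more long gap than it has separating groups of loops. So its total excess is less than $b+\theta$, as required.

Now divide (7) by $L$, and let $r\to\infty$ and $\theta\uparrow\kappa/(G-1)$. The left side tends to $0$. The right side tends to $\kappa/(L_0-K)-\kappa/L_0>0$. So $W$ is a witness for suitable $r$ and $\theta$, and Lemma 2 gives assertion (a).

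#### Step 5: a witness through $q$ follows the automaton

Suppose that a certified signal activates $q$ infinitely often. By Lemma 2 there is a witness $W$ containing the detour. Using (4), $D\ge-2L$ and $\rho_0L\le L$ in (7), we obtain
$$\rho_A+\rho_B>\frac{2\kappa}{G-1}-\frac1{G(G-1)}\ge\frac{\kappa}{G-1}+\frac{\kappa}{G}.\tag{8}$$

*All gaps of the hubs have length at most $G$.* Every long gap has length at least $2X-Y+1$. So (5) gives $\rho_A,\rho_B<\kappa/(2X-Y)$. Suppose two consecutive long gaps of a hub were separated by fewer than $b$ loops. Then (5), with $j\le b+1$, would bound the frequency of that hub by $(\kappa-\frac12)/(2X-Y)$. Since $X=4\kappa^2Y$, we would get
$$\rho_A+\rho_B<\frac{2\kappa-\frac12}{2X-Y}\le\frac{2\kappa}{G},$$
contrary to (8).

Thus the $A$-gap and the $B$-gap containing the detour each also contain at least $b$ loops and a return. Both have length at least $G$, so $\rho_A,\rho_B<\kappa/(G-1)$ by (5). By (8), both frequencies exceed $\kappa/G$. Applying (5) with $j=1$ proves the claim.

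*The defect bounds the number of errors.* For a passage $\pi$, let $g_A(\pi)$ and $g_B(\pi)$ be the lengths of the hub gaps containing it. These lengths sum to $2L-L_\circ$ over all passages, so
$$D=\sum_\pi\bigl[(G-g_A(\pi))+(G-g_B(\pi))\bigr]+2R .$$
Every term is a nonnegative integer.

Cut $W$ cyclically into blocks at the start of each passage. Consider a block with passage $\pi$, and let $\pi'$ be the next passage. Call the block *exact* if $\pi,\pi'$ are entries, the block has no quick loop, and $g_A(\pi)=g_B(\pi')=G$. At most $D$ blocks are not exact.

*Exact blocks are transitions of $H$.* Let an exact block begin with entry $s$, loops $(r_1,r_1'),\dots,(r_j,r_j')$ and return $s'$. If $j<\kappa$, then $g_A(\pi)\le G-Y+2\kappa\bar c<G$. If $j>\kappa$, then $g_A(\pi)\ge G+Y-(2\kappa+1)\bar c>G$. Hence $j=\kappa$ and
$$\sum_{l=1}^\kappa\bigl(c(r_l')-c(r_l)\bigr)-\kappa\bigl(c(s')-c(s)\bigr)=0 .$$
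The codes are distinct powers of $2\kappa+1$, and their coefficients here have absolute value at most $2\kappa$. So every coefficient vanishes.

If $s=s'$, the $\kappa$ transitions enter each state as often as they leave it. They then contain a cycle, contrary to (H3). Thus $s\ne s'$, and comparing the coefficients of $c(s)$ and $c(s')$ shows that each $(r_l,r_l')$ equals $(s,s')$.

If the block ends with $j'$ standard loops and $\pi'$ is entry $s''$, then
$$G=g_B(\pi')=2X+j'Y+\kappa\bigl(c(s'')-c(s')\bigr).$$
This forces $j'=\kappa$ and $s''=s'$. So an exact block has length $K$, and its state is joined to that of the next block by a transition of $H$.

#### Step 6: the clocks solve the system

The first term of (7) is now known to be positive. Put $S=\sum_{i=1}^k(N_i-\rho_iL)\ge0$. Then
$$CD+CS<\rho_0L-\kappa Z\le N_0.\tag{9}$$
In particular $N_0>0$. We bound $S$ from above, and then show that the bound fails if the system has no solution.

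Cut $W$ cyclically before each entry with label $0$. This gives $N_0$ *segments*, whose lengths are those of the gaps of $P_0$. Call a segment made of exact blocks *short* if it begins with some $z_j$, $j<\kappa$, and *full* if it begins with $z_\kappa$. A short segment is one block. By (H2), the labels of a full segment spell $0$ followed by a word of $\mathcal L$. Let $f\le Z$ be the number of full segments.

At most $D$ segments are neither short nor full. By (H1), at most $\kappa$ short segments occur in a row. Hence $N_0\le(\kappa+1)(f+D)$. With (9) and $C=2(\kappa+1)$, this gives
$$D<f,\qquad N_0<Cf .$$
A short segment has length $K$. Any other segment, of length $g$, satisfies $\rho_0g<\kappa+\rho_0$ by (5). Summing over the segments,
$$\rho_0L\le\kappa(f+D)+\rho_0KN_0 .$$
Insert this in (9), and use $f\le Z$, $\kappa\le C$ and $N_0<Cf$. We obtain
$$S<\rho_0Kf.\tag{10}$$

Assume now that the system has no solution. In a full segment, each clock $P_i$ with $i\ge1$ occurs in runs of $\kappa$ occurrences spaced $K$ apart, one run for each $t$ with $i\in J_t$. By (L2), some such clock has two gaps between runs, both inside the segment, whose lengths satisfy $g'\le g-mK$. Since $g$ is at most the length of the segment, (5) gives
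$$\rho_i<\frac{\kappa}{g-1},\qquad\rho_0<\frac{\kappa}{g-1}.\tag{11}$$
Mark the gap of length $g'$ together with the $b$ gaps of $P_i$ on either side of it. This *marked piece* has $2b+1$ gaps and length $g'+2bK$, and it lies inside the segment. Do this once in each full segment.

Fix a clock $P_i$ that has a marked piece. Split its cyclic sequence of gaps into groups, each consisting of a marked piece and the $j\ge0$ unmarked gaps that follow it. Let $h$ be the total length of those $j$ gaps. Then $j-\rho_ih\ge-b-\rho_i$, by (5) if $j\ge1$ and trivially if $j=0$. So the contribution of the group to $N_i-\rho_iL$ is
$$\begin{aligned}2b+1+j-\rho_i(g'+2bK+h)&\ge\kappa-\rho_i(g'+2bK+1)\\&>\kappa\,\frac{(m-2b)K-2}{g-1}\ \ge\ \frac{\kappa K}{g-1}\ >\ \rho_0K .\end{aligned}$$
Here we used (11) and $m-2b\ge3$. Clocks without marked pieces contribute nonnegative amounts to $S$, by (4). There are $f$ marked pieces in all, so $S\ge\rho_0Kf$. This contradicts (10).

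Thus the system is solvable, and by Lemma 3 the machine halts. This proves assertion (b) and completes the proof of Theorem 1. ∎

**Remark 4.** One may instead take $\mu_{pq}=e^{\delta}$ for all switches, so that $E_+=E(\mathcal P)$ and every switch has weight $1$. Lowering the total unstable weight of each path by its length keeps the weights positive and preserves (6). The proof is otherwise unchanged.
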